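\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\re}{Re}

\title{Vanishing Polynomials of Nonlinear Operators\\ in Odd Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial vanishes in an operator if the corresponding linear combination of its iterates is zero. Gofer and Gilboa used such polynomials to invert nonlinear operators, and examined how far their roots behave like eigenvalues. For a real matrix of odd size, and for a continuous operator on the line, a vanishing polynomial must have a real root. This work investigates what replaces this fact for nonlinear operators on $\RR^n$.

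We show that if a polynomial vanishes in a locally Lipschitz operator on $\RR^n$, then some product of $n$ of its roots, with repetitions allowed, is real. Conversely, a monic real polynomial with this property is the minimal polynomial of a bi-Lipschitz operator on $\RR^n$, provided its roots are simple and share a modulus $r$ with $|\log r|>4\pi(n+1)$. This determines exactly which sets of root arguments occur for bi-Lipschitz operators. In particular, for each odd $N$ there is a quadratic whose locally Lipschitz solutions in odd dimension first appear in dimension $N$.

Unlike in the linear case, moduli and multiplicities also matter. For odd $N\ge5$, the polynomial $1+x+\dots+x^{N-1}$ vanishes in a continuous operator of some odd dimension iff $N$ is not a prime power. Its cube always vanishes in an analytic diffeomorphism of $\RR^3$.
\end{abstract}

\section{Introduction}

The Cayley-Hamilton theorem expresses the inverse of a matrix through its powers. Gofer and Gilboa \cite[Sections~8--9]{GG} carried this idea over to nonlinear operators. If an operator $T$ satisfies
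\begin{equation}\label{eq:main}
a_0I+a_1T+\dots+a_mT^m=0,\qquad a_0\neq0,
\end{equation}
where powers denote composition, then $-a_0^{-1}\sum_{i\ge1}a_iT^{i-1}$ is a left inverse of $T$. They showed that such an operator has a minimal polynomial, and that when $T$ is $1$-homogeneous, its eigenvalues are roots of that polynomial. Their examples of eigenvalues that are not roots are discontinuous, and the polynomials in those examples still have real roots.

Odd dimensions provide a natural test of how far this analogy with matrices extends. A real matrix of odd size has a real eigenvalue, so each of its vanishing polynomials has a real root. By the hairy ball theorem, a continuous operator of odd dimension also has eigenvectors, one on every sphere around the origin. It is thus tempting to expect a real root here as well. Equivalently, one may expect that whenever \eqref{eq:main} has a continuous solution on $\RR^n$, it also has a linear one.

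For $n=1$ this is true. On the line, \eqref{eq:main} is known as a polynomial-like iterative equation, and its quadratic case was studied by Nabeya \cite{Nabeya}. When there are no real roots, it has no continuous solution. This was shown by Yang and Zhang \cite{YZ} for $\RR$, and by Draga and Morawiec \cite[Corollary~3.8]{DM} for intervals. In higher dimensions, Furter and Maubach \cite{FM} treated polynomial maps that fix the origin and satisfy a linear relation among their iterates. They built vanishing polynomials from products of eigenvalues of the linear part. We are not aware of earlier work on the existence of real roots for nonlinear operators in odd dimensions $n\geq3$.

We show that the expectation fails in every such dimension. For Lipschitz operators, what survives from linear algebra is that a determinant, which is a product of $n$ roots, must be real. Our contributions are as follows.
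\begin{enumerate}
\item We define the resonance order $\nu(p)$ as the least odd number of roots of $p$ that have a real product. If $p$ vanishes in a locally Lipschitz operator of odd dimension $n$, then $n\ge\nu(p)$ (Theorem~\ref{thm:lower}). It is enough that the operator be continuous and that its iterates be differentiable at one common point.
\item We construct bi-Lipschitz operators that attain this bound, for polynomials whose roots are simple and share a sufficiently large or small modulus (Theorem~\ref{thm:converse}). Hence no further restriction can be placed on the arguments of the roots alone.
\item We show that neither condition on the moduli can be omitted, and that the multiplicities of the roots affect solvability (Theorems~\ref{thm:cyclic} and~\ref{thm:moduli}).
\item We show that the eigenvalue result of Gofer and Gilboa fails for bi-Lipschitz operators once homogeneity is required only for a discrete group of scalars, however fine (Corollary~\ref{cor:eigen}). On the other hand, a real root does exist for finite ReLU networks of odd dimension (Claim~\ref{cla:relu}).
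\end{enumerate}

\noindent{\bf Definitions and notation.}
Unless stated otherwise, polynomials have real coefficients, and their roots are taken in $\CC$. A product of roots may use each root any number of times. Following \cite{GG}, a nonzero polynomial $p(x)=\sum_{i=0}^m a_ix^i$ \emph{vanishes in} $T$ if $p(T)=\sum_i a_iT^i$ is the zero operator. Evaluating at $T^k(v)$ shows that this holds iff every orbit satisfies the recurrence
\begin{equation}\label{eq:rec}
\sum_{i=0}^m a_iT^{k+i}(v)=0,\qquad k\ge0 .
\end{equation}
When $a_0\ne0$, the solutions of this recurrence are the combinations of the sequences $k^j\lambda^k$, where $\lambda$ is a root of multiplicity greater than $j$. The \emph{minimal polynomial} of $T$ is its monic vanishing polynomial of least degree. The \emph{direction} of $\lambda\ne0$ is $\lambda/|\lambda|$. Norms are Euclidean, and a \emph{bi-Lipschitz operator} is a Lipschitz bijection with a Lipschitz inverse. The classical results that we use are stated in the appendix.

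\section{A Lower Bound on the Dimension}

If $p$ vanishes in a real $n\times n$ matrix, then the determinant of that matrix is a real product of $n$ roots of $p$. This suggests the following notion.

\begin{definition}[Resonance order]
The resonance order $\nu(p)$ is the least odd $n$ for which some product of $n$ roots of $p$ is real. If there is no such $n$, then $\nu(p)=\infty$.
\end{definition}

A real product stays real when multiplied by $\lambda\bar\lambda$. Thus, for odd $n$, a real product of $n$ roots exists iff $n\ge\nu(p)$. Note also that $\nu(p)=1$ iff $p$ has a real root.

\begin{definition}[Tame operator]
Let $U\subseteq\RR^n$ be open. An operator $T:U\to U$ is tame if it is continuous and there is a point at which all its iterates are differentiable.
\end{definition}

Every locally Lipschitz operator is tame, since each of its iterates is differentiable almost everywhere by Rademacher's theorem.

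\begin{theorem}\label{thm:lower}
Let $U\subseteq\RR^n$ be open and connected, and let $p$ vanish in a tame operator $T:U\to U$. Then some product of $n$ roots of $p$ is real. In particular, if $n$ is odd, then $n\ge\nu(p)$.
\end{theorem}
\begin{proof}
If $0$ is a root there is nothing to prove. Otherwise, $T$ has a left inverse and is therefore injective. By (A1) it has a constant local degree $\varepsilon\in\{1,-1\}$, and $T^k$ has local degree $\varepsilon^k$.

Let all the iterates be differentiable at $v$, and write $A_k=DT^k(v)$. Differentiating \eqref{eq:rec} shows that each entry of $A_k$ is a combination of sequences $k^j\lambda^k$, with $\lambda$ a root of $p$. The determinant is a homogeneous polynomial of degree $n$ in these entries. Therefore, $s_k=\varepsilon^k\det A_k$ is a combination of sequences
\[
k^j(\varepsilon\lambda_1\cdots\lambda_n)^k,\qquad p(\lambda_1)=\dots=p(\lambda_n)=0 .
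\]
We have $s_0=1$, and $s_k\ge0$ for every $k$ by (A1). By Lemma~\ref{lem:pringsheim} in the appendix, one of the numbers $\varepsilon\lambda_1\cdots\lambda_n$ is positive.
\end{proof}

\begin{remark}
The iterates of a continuous injective operator on an open interval are monotone, and hence differentiable almost everywhere. The case $n=1$ thus recovers the result of \cite{YZ,DM} for open intervals. For general odd $n$, write the roots of a polynomial without real roots as $\rho_je^{\pm i\theta_j}$. A real product of an odd number of them gives a nontrivial integer relation among $\pi$ and the $\theta_j$. Consequently, almost every such polynomial has no tame solution in any odd dimension.
\end{remark}

When the roots are simple and have the same modulus, the case $\nu(p)=\infty$ requires no differentiability.

\begin{claim}\label{cla:continuous}
Let the roots of $p$ be simple, with a common modulus $r>0$, and let $\nu(p)=\infty$. If $n$ is odd, then $p$ vanishes in no continuous operator on $\RR^n$.
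\end{claim}
\begin{proof}
Suppose that $p$ vanishes in a continuous $T$, and denote its roots by $r\zeta_j$. By \eqref{eq:rec}, $T^k=r^k\sum_j\zeta_j^kG_j$, where the $G_j:\RR^n\to\CC^n$ are linear combinations of iterates of $T$, and $\sum_jG_j=I$.

Let $b_j$ be integers with $\prod_j\zeta_j^{2b_j}=1$. Since $\zeta_j^{-1}=\bar\zeta_j$, the real number $\prod_j\zeta_j^{b_j}$ is a product of $\sum_j|b_j|$ directions of roots. Hence $\sum_jb_j$ is even. By (A2), there is a sequence of integers $k\ge1$ along which $\zeta_j^{2k}\to-1$ for all $j$. Along this sequence, $r^{-2k}T^{2k}\to-I$ uniformly on the unit ball.

The Brouwer degree of $-I$ on that ball at $0$ is $-1$. However, $r^{-2k}T^{2k}$ is injective with local degree $1$, so its Brouwer degree, when defined, is $0$ or $1$. This contradicts (A1).
\end{proof}

\section{Operators That Attain the Bound}

A solution of \eqref{eq:main} that is differentiable at a fixed point yields a linear solution, namely its derivative there. The operators in this section fix the origin and avoid this conclusion by acting through a different matrix at each scale.

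\subsection{Spiral Operators}

The next lemma turns a curve of matrices into an operator. It is modeled on the familiar logarithmic spiral maps, which rotate each sphere by an angle proportional to the logarithm of its radius (see John \cite{John}).

\begin{lemma}\label{lem:spiral}
Let $A(t)$, $t\in\RR$, be a real-analytic curve of invertible real $n\times n$ matrices, with $A$, $A^{-1}$, and the derivative $A'$ bounded. Let $r>0$ satisfy
\[
|\log r|>\kappa(A),\qquad\text{where}\quad \kappa(A)=\sup_{t\in\RR,\ \|x\|=1}\big|\langle x,A(t)^{-1}A'(t)x\rangle\big| .
\]
\begin{enumerate}
\item Every $v\ne0$ has a unique representation $v=r^tA(t)x$ with $t\in\RR$ and $\|x\|=1$.
\item The operator defined by $T(0)=0$ and $T(r^tA(t)x)=r^{t+1}A(t+1)x$ is odd, bi-Lipschitz, and real-analytic outside the origin. Its iterates are given by
\begin{equation}\label{eq:orbit}
T^k(r^tA(t)x)=r^{t+k}A(t+k)x,\qquad \|x\|=1 .
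\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item For $v\ne0$, let $\varphi(t,v)=\log\|r^{-t}A(t)^{-1}v\|$. Writing $x$ for the unit vector along $A(t)^{-1}v$, we have
\[
\partial_t\varphi=-\log r-\langle x,A(t)^{-1}A'(t)x\rangle .
\]
This derivative has a constant sign, and its absolute value is at least $|\log r|-\kappa(A)>0$. Hence $\varphi(\cdot,v)$ has exactly one zero $t(v)$, as required.

\item By the implicit function theorem, $t(v)$ is real-analytic. Since $\|\nabla_v\varphi\|\le\|A^{-1}\|\|A\|/\|v\|$, there is a constant $C$ with $\|\nabla t(v)\|\le C/\|v\|$. Now,
\[
T(v)=B(t(v))v,\qquad B(t)=rA(t+1)A(t)^{-1},
\]
and both $B$ and $B'$ are bounded. Thus $T$ is continuous at the origin and has a bounded derivative elsewhere, so it is Lipschitz. Its inverse is obtained by replacing $t+1$ with $t-1$ in the definition, and is Lipschitz for the same reason. The operator is odd because $t(-v)=t(v)$, and \eqref{eq:orbit} follows by induction.\qedhere
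\end{enumerate}
\end{proof}

\subsection{A Curve of Matrices with Prescribed Frequencies}

By \eqref{eq:orbit}, the roots associated with $T$ are determined by the frequencies of $A$. We therefore need an invertible curve of odd size with given frequencies, without adding a constant term. The chain below resembles the standard representation of a product as a determinant \cite{Valiant}. Complex conjugation allows each pair of real rows to use two factors, so that $n$ frequencies fit into exactly $n$ dimensions.

\begin{lemma}\label{lem:chain}
Let $n$ be odd, and let $\theta_1,\dots,\theta_n\in[-2\pi,2\pi]$ have sum zero. There is a curve $A(t)$ of invertible real $n\times n$ matrices, whose entries are linear combinations of the functions $\cos(\theta_jt)$ and $\sin(\theta_jt)$, such that $\|A(t)^{-1}\|\le n+1$ and $\|A'(t)\|\le4\pi$ for all $t$.
\end{lemma}
\begin{proof}
Write $n=2K+1$ and $z_j=e^{i\theta_jt}$, so that $z_1\cdots z_n=1$. Identify $\RR^n$ with $\RR\times\CC^K$. Let $A(t)$ map $u=(u_0,\dots,u_K)$ to $y=(y_0,\dots,y_K)$, where
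\[
y_0=\re(z_nu_K),\qquad y_j=\bar z_{2j}u_j-z_{2j-1}u_{j-1}\quad(1\le j\le K).
\]
The terms with an even index of $z$ form a linear map whose derivative in $t$ has norm at most $2\pi$. The same holds for the terms with an odd index, so $\|A'(t)\|\le4\pi$.

For the inverse, note that $u_j=z_{2j}y_j+z_{2j}z_{2j-1}u_{j-1}$. By induction,
\begin{equation}\label{eq:chain}
|u_j-z_1z_2\cdots z_{2j}\,u_0|\le|y_1|+\dots+|y_j| .
\end{equation}
Take $j=K$, multiply by $z_n$, and take real parts. Since $u_0$ is real and $z_1\cdots z_n=1$, we obtain $|y_0-u_0|\le|y_1|+\dots+|y_K|$. Thus $|u_0|\le\sigma$, where $\sigma=\sum_{j=0}^K|y_j|\le\sqrt{K+1}\,\|y\|$. By \eqref{eq:chain}, $|u_j|\le2\sigma$ for every $j$, and so $\|u\|\le2(K+1)\|y\|=(n+1)\|y\|$.
\end{proof}

\subsection{The Converse and Its Consequences}

\begin{theorem}\label{thm:converse}
Let $n\ge1$, and let $p$ be a monic polynomial whose roots are simple and have a common modulus $r>0$, with $|\log r|>4\pi(n+1)$. The following are equivalent.
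\begin{enumerate}
\item The polynomial $p$ vanishes in a tame operator on $\RR^n$.
\item Some product of $n$ roots of $p$ is real.
\item The polynomial $p$ is the minimal polynomial of a bi-Lipschitz operator on $\RR^n$ that is real-analytic outside the origin.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement~3 implies statement~1, which implies statement~2 by Theorem~\ref{thm:lower}. Assume statement~2, and let $Z$ be the set of directions of the roots. This set is closed under conjugation. We first choose a curve $A$.

If $n$ is even, pick $e^{i\theta}\in Z$ and let $A(t)$ be multiplication by $e^{i\theta t}$ on $\CC^{n/2}$. Then $\kappa(A)=0$.

If $n$ is odd, there are $\zeta_1,\dots,\zeta_n\in Z$ with product $\pm1$, and we may assume that the product is $1$. Indeed, replacing $Z$ by $-Z$ changes its sign. The operator $T$ constructed below is odd, so $(-T)^k=(-1)^kT^k$, and passing to $-T$ negates the roots of the minimal polynomial again. The arguments of the $\zeta_j$ in $[0,2\pi)$ now have sum $2\pi\ell$ for some integer $0\le\ell<n$. Subtract $2\pi$ from $\ell$ of them, and apply Lemma~\ref{lem:chain}. The resulting curve has $\kappa(A)\le4\pi(n+1)$.

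Next we perturb the curve so that every root is used. Fix an argument $\theta_\zeta$ for each $\zeta\in Z$, and let
\[
A_\epsilon(t)=A(t)+\epsilon\sum_{\zeta\in Z}\cos(\theta_\zeta t)\,I .
\]
The perturbation and its derivative tend to zero uniformly as $\epsilon\to0$. For small $\epsilon$, Lemma~\ref{lem:spiral} therefore applies to $A_\epsilon$ and gives an operator $T$. For each fixed $t$, the sequence $k\mapsto A_\epsilon(t+k)$ is a combination of the sequences $\zeta^k$, $\zeta\in Z$. By \eqref{eq:orbit}, every orbit of $T$ is a combination of the sequences $(r\zeta)^k$, so $p$ vanishes in $T$.

It remains to show minimality. Write $A(k)=\sum_\zeta\zeta^kC_\zeta$ for integer $k$. Since $Z$ is closed under conjugation, $A_\epsilon(k)=\sum_\zeta\zeta^k(C_\zeta+\epsilon I)$. Choose $\epsilon$ so that none of the matrices $C_\zeta+\epsilon I$ is zero. If $f$ vanishes in $T$, then \eqref{eq:rec} and \eqref{eq:orbit} with $t=0$ give
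\[
\sum_{\zeta\in Z}f(r\zeta)\,(r\zeta)^k(C_\zeta+\epsilon I)x=0
\]
for all $k\ge0$ and all unit vectors $x$. Distinct geometric sequences are linearly independent, so $f(r\zeta)=0$ for every $\zeta\in Z$. Hence $p$ divides $f$.
\end{proof}

The minimal polynomial of a bijection has no zero root \cite[Section~8.1]{GG}. Theorems~\ref{thm:lower} and~\ref{thm:converse} thus describe the possible directions completely.

\begin{corollary}\label{cor:directions}
Let $Z$ be a nonempty finite subset of the unit circle that is closed under conjugation. There is a bi-Lipschitz operator on $\RR^n$ whose minimal polynomial has $Z$ as its set of root directions iff some product of $n$ elements of $Z$, with repetitions allowed, is real.
\end{corollary}

Quadratic polynomials correspond to operators that can be inverted with a single forward application. Every odd resonance order already occurs among them.

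\begin{corollary}[Quadratics]\label{cor:quadratic}
Let $p(x)=x^2-2r\cos(\theta)\,x+r^2$, where $r>0$ and $0<\theta<\pi$.
\begin{enumerate}
\item If $\theta/\pi$ is not a fraction with an odd denominator, then $p$ vanishes in no continuous operator on $\RR^n$ for any odd $n$.
\item Let $\theta/\pi=a/N$ in lowest terms, with $N$ odd, and let $|\log r|>4\pi(N+1)$. Then $p$ vanishes in a locally Lipschitz operator on $\RR^n$ iff $n$ is even or $n\ge N$.
\end{enumerate}
\end{corollary}
\begin{proof}
For odd $n$, the products of $n$ roots have arguments $j\theta$ with $j$ odd and $|j|\le n$. In part~1 we thus have $\nu(p)=\infty$, and Claim~\ref{cla:continuous} applies. In part~2 we have $\nu(p)=N$. Theorem~\ref{thm:lower} excludes odd $n<N$, and Theorem~\ref{thm:converse} gives a solution for $n=N$. Multiplication by $re^{i\theta}$ is a solution in every even dimension, and product operators cover the remaining cases.
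\end{proof}

\section{The Role of Moduli and Multiplicities}

Whether $p$ vanishes in a real matrix of a given size depends only on the parity of that size and on the presence of a real root. It is unaffected by rescaling the roots or by raising $p$ to a power. Both operations can change the answer for nonlinear operators.

\subsection{Roots of Unity}

Let $q_N(x)=1+x+\dots+x^{N-1}$ and $\omega=e^{2\pi i/N}$. The roots of $q_N$ are the powers $\omega^a$ with $N\nmid a$, and for odd $N$ none of them is real. We write $\omega^t=e^{2\pi it/N}$ for real $t$.

\begin{theorem}\label{thm:cyclic}
Let $N\ge5$ be odd.
\begin{enumerate}
\item For every $r>0$ other than $1$, the polynomial $q_N(x/r)$ vanishes in a bi-Lipschitz operator on $\RR^3$.
\item The polynomial $q_N^3$ vanishes in a real-analytic diffeomorphism of $\RR^3$.
\item If $N$ is a prime power, then $q_N$ vanishes in no continuous operator on $\RR^n$ for any odd $n$.
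\item If $N$ is not a prime power, then $q_N$ vanishes in a smooth diffeomorphism of $\RR^n$ for some odd $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Let $R_j(\phi)$ be the rotation of $\RR^3$ by $\phi$ around the $j$th axis, and let $P_j$ be the orthogonal projection onto that axis. Then $R_j(\phi)-P_j$ is a combination of $e^{i\phi}$ and $e^{-i\phi}$. Define
\[
A(t)=R_1(2\pi t/N)\,R_3(4\pi t/N).
\]
Since $P_1P_3=0$, this curve is a combination of $\omega^{\pm t}$, $\omega^{\pm2t}$, and $\omega^{\pm3t}$, with no constant term. The matrix $A^{-1}A'$ is skew-symmetric, so $\kappa(A)=0$, and Lemma~\ref{lem:spiral} applies for every $r\ne1$. It yields the operator
\begin{equation}\label{eq:rotation}
T(v)=rA(t+1)A(t)^{-1}v,\qquad t=\log_r\|v\| ,
\end{equation}
with $T(0)=0$. By \eqref{eq:orbit}, its orbits are combinations of the sequences $(r\omega^a)^k$ with $1\le|a|\le3$. All these $r\omega^a$ are roots of $q_N(x/r)$.

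\item On $\RR\times\CC$, consider the screw motion $G(t,u)=(t+1,\omega^2u)$. Its first coordinate contributes the real root $1$, which we cancel by a change of variables. Let
\[
H(t,u)=(t+\re w^2,\ w),\qquad w=u+\omega^t-\tfrac t2\,\omega^{-t} .
\]
This is a real-analytic diffeomorphism, since $w$, then $t$, and then $u$ are recovered analytically from its value. Expanding the square gives
\[
t+w^2=u^2+2u\omega^t-tu\omega^{-t}+\omega^{2t}+\tfrac{t^2}4\,\omega^{-2t}.
\]
Substitute $G^k(t,u)=(t+k,\omega^{2k}u)$. Each real coordinate of $HG^k(t,u)$ becomes a combination of the sequences $k^j\omega^{ak}$, with $j\le2$ and $1\le|a|\le4$. Hence $q_N^3$ vanishes in $T=HGH^{-1}$.

\item Let $q_N$ vanish in a continuous operator $T$ on $\RR^n$. Subtracting the cases $k=0$ and $k=1$ of \eqref{eq:rec} gives $T^N=I$. Thus $T$ is a homeomorphism, and it defines an action of $\ZZ/N\ZZ$ on $S^n=\RR^n\cup\{\infty\}$. A fixed point $v\in\RR^n$ satisfies $Nv=0$, so the fixed set is $\{\infty\}$ or $\{0,\infty\}$. By (A3), this set is a cohomology $d$-sphere with $n-d$ even. A single point is not a cohomology sphere, so $d=0$ and $n$ is even.

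\item By (A4), after taking a product with the identity on $\RR$, there is a smooth $g:\RR^9\to\RR^9$ with $g^N=I$ and no fixed point. For $a\in\ZZ/N\ZZ$, say that a function $f$ has \emph{weight} $a$ if $f\circ g=\omega^af$. The function
\[
X_a(x)=\frac1N\sum_{k=0}^{N-1}\omega^{-ak}g^k(x)
\]
has weight $a$, and $x=\sum_aX_a(x)$. As in part~2, we cancel the real function $X_0$ by a quadratic change of variables.

Let $e_1,\dots,e_J$ be the scalar coordinates of all the $X_a$ with $a\ne0$, and let $a_j\ne0$ be the weight of $e_j$. A common zero of the $e_j$ would be a fixed point of $g$. Therefore, $\sigma=\sum_j|e_j|^2$ is positive everywhere, and it has weight $0$. The smooth functions $f_j=-\bar e_jX_0/\sigma$ take values in $\CC^9$, have weights $-a_j$, and satisfy $\sum_je_jf_j=-X_0$.

Since $N\geq5$, we may choose residues $b_j\notin\{0,a_j,-a_j\}$. On the odd-dimensional space $\RR^9\times(\CC\times\CC^9)^J$, define
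\begin{align*}
G\big(x,(u_j,u'_j)_j\big)&=\big(g(x),(\omega^{b_j}u_j,\omega^{b_j}u'_j)_j\big),\\
H\big(x,(u_j,u'_j)_j\big)&=\Big(x+\re\sum_jw_jw'_j,\ (w_j,w'_j)_j\Big),
\end{align*}
where $w_j=u_j+e_j(x)$ and $w'_j=u'_j+f_j(x)$. The map $H$ is a smooth diffeomorphism, since its value determines the $w_j,w'_j$, then $x$, and then the $u_j,u'_j$. Its first component equals
\[
\sum_{a\ne0}X_a(x)+\re\sum_j\big(u_ju'_j+u_jf_j(x)+e_j(x)u'_j\big).
\]
With respect to $G$, the three terms in parentheses have weights $2b_j$, $b_j-a_j$, and $b_j+a_j$. These are nonzero by the choice of $b_j$ and because $N$ is odd. Thus every coordinate of $H$ is a sum of functions of nonzero weight, and $\sum_{k=0}^{N-1}HG^k=0$. It follows that $q_N$ vanishes in $HGH^{-1}$.\qedhere
\end{enumerate}
\end{proof}

Since $\omega\cdot\omega\cdot\omega^{-2}=1$, we have $\nu(q_N)=3$. By part~3, the condition on $|\log r|$ cannot be omitted from Theorem~\ref{thm:converse}. For a prime power $N$, parts~1 and~3 give the exact answer: $q_N(x/r)$ has a continuous solution on $\RR^3$ for all $r>0$ except $r=1$.

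\subsection{Roots of Different Moduli}

The requirement of a common modulus cannot be omitted either, even when all the moduli are very large.

\begin{theorem}\label{thm:moduli}
Let $\rho_1>\rho_2>\rho_3>0$, let $\theta_1,\theta_2,\pi$ be linearly independent over $\QQ$, and let $\theta_3=-\theta_1-\theta_2$. Let $p$ be the monic polynomial of degree six with roots $\rho_je^{\pm i\theta_j}$. Then $\nu(p)=3$, but $p$ vanishes in no globally Lipschitz operator on $\RR^n$ for any odd $n$.
\end{theorem}
\begin{proof}
Write $\lambda_j=\rho_je^{i\theta_j}$. No root is real and $\lambda_1\lambda_2\lambda_3>0$, so $\nu(p)=3$.

Let $p$ vanish in an $L$-Lipschitz operator $T$ on $\RR^n$, and let $A_k$ be as in the proof of Theorem~\ref{thm:lower}. Then $A_k=\sum_j\re(\lambda_j^kC_j)$ for some complex matrices $C_j$. Since $T^l$ is $L^l$-Lipschitz, $\|A_{k+l}x\|\le L^l\|A_kx\|$ for all $x\in\RR^n$. Inverting a Vandermonde matrix expresses $\lambda_j^kC_jx$ as a combination of $A_kx,\dots,A_{k+5}x$, with coefficients independent of $k$ and $x$. Hence there is a constant $M$ such that
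\begin{equation}\label{eq:nocancel}
\sum_j\rho_j^k\|C_jx\|\le M\|A_kx\|,\qquad k\ge0,\ x\in\RR^n .
\end{equation}

Let $F_0=\RR^n$ and $F_j=\{x\in F_{j-1}:C_jx=0\}$. Since $A_0=I$, we have $F_3=\{0\}$. Choose a complement $E_j$ of $F_j$ in $F_{j-1}$, and let $n_j=\dim E_j$, so that $n=n_1+n_2+n_3$. The matrix $C_j$ is injective on $E_j$ and vanishes on $E_l$ for $l>j$.

Fix $x_j\in E_j$, and substitute $x=\sum_l\rho_l^{-k}x_l$ in \eqref{eq:nocancel}. As $k\to\infty$,
\[
\rho_j^kC_jx=\sum_{l\le j}(\rho_j/\rho_l)^kC_jx_l\longrightarrow C_jx_j .
\]
By (A2), we may let $k\to\infty$ so that $(k\theta_1,k\theta_2)$ tends modulo $2\pi$ to any given $(\phi_1,\phi_2)$. Writing $\phi_3=-\phi_1-\phi_2$, we obtain
\[
\sum_j\|C_jx_j\|\le M\Big\|\sum_j\re(e^{i\phi_j}C_jx_j)\Big\| .
\]
Fix a basis of each $E_j$. By the last inequality, the $n$ vectors $\re(e^{i\phi_j}C_je)$, where $j=1,2,3$ and $e$ runs over the basis of $E_j$, form a basis of $\RR^n$ for every $(\phi_1,\phi_2)$.

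Each of these vectors changes sign when its angle $\phi_j$ changes by $\pi$. It therefore spans a line bundle over the torus $(\RR/\pi\ZZ)^2$, and the sum of the $n$ line bundles is trivial. Let $a,b$ be the standard degree-one generators of the mod~$2$ cohomology of the torus, so that $a^2=b^2=0$ and $ab\ne0$. The first Stiefel-Whitney classes of the line bundles are $a$, $b$, and $a+b$ for $j=1,2,3$, respectively. By (A5),
\[
1=(1+a)^{n_1}(1+b)^{n_2}(1+a+b)^{n_3}=(1+n_1a)(1+n_2b)\big(1+n_3(a+b)\big).
\]
The terms of degree one show that $n_1,n_2,n_3$ have the same parity. If they were odd, the product would equal $1+ab\ne1$. Hence they are even, and so is $n$.
\end{proof}

\section{Eigenvalues and Homogeneity}

A real number $\lambda$ is an eigenvalue of $T$ if $T(v)=\lambda v$ for some $v\ne0$. Gofer and Gilboa \cite[Section~8.4]{GG} proved that if $T(av)=aT(v)$ for all $a\ne0$, then every eigenvalue is a root of the minimal polynomial. The group of all nonzero scalars cannot be replaced here by any proper closed subgroup that contains $-1$.

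\begin{corollary}\label{cor:eigen}
For every $s>1$ there is a bi-Lipschitz operator $T$ on $\RR^3$ with the following properties.
\begin{enumerate}
\item It holds that $T(av)=aT(v)$ for every $v$ and every $a=\pm s^j$, $j\in\ZZ$.
\item Every sphere around the origin contains an eigenvector with eigenvalue $s^{1/5}$.
\item A polynomial of degree four without real roots vanishes in $T$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the operator \eqref{eq:rotation} with $N=5$ and $r=s^{1/5}$. Replacing $v$ by $\pm sv$ adds $5$ to $t$, and $A$ has period $5$, which gives part~1. On each sphere around the origin, $T/r$ is a rotation of $\RR^3$, and its axis gives part~2. The polynomial of part~3 is $q_5(x/r)$.
\end{proof}

This operator keeps changing its behavior as the scale grows. The next claim shows that some such change is unavoidable.

\begin{claim}[ReLU networks]\label{cla:relu}
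Let $n$ be odd, and let $T:\RR^n\to\RR^n$ be continuous. Assume that $T_s(v)=T(sv)/s$ converges locally uniformly as $s\to\infty$. Then every vanishing polynomial of $T$ has a real root. The assumption holds for positively $1$-homogeneous operators and for finite ReLU networks.
\end{claim}
\begin{proof}
Let $p$ vanish in $T$, and assume that $p(0)\ne0$. Then $p$ vanishes in each linear conjugate $T_s$, and hence in the limit $S$, which is continuous and positively $1$-homogeneous. In particular, $S$ is injective and $S(0)=0$.

By (A1), the map $v\mapsto S^2(v)/\|S^2(v)\|$ of the unit sphere has degree $1$. If it had no fixed point, it would be homotopic to the antipodal map, whose degree is $(-1)^n=-1$. Thus $S^2(v)=\mu^2v$ for some $v\ne0$ and $\mu>0$. By homogeneity,
\[
S^k(v)=\mu^kv_++(-\mu)^kv_-,\qquad v_\pm=\tfrac12\big(v\pm S(v)/\mu\big).
\]
The cases $k=0,1$ of \eqref{eq:rec} give $p(\mu)v_+=p(-\mu)v_-=0$. Since $v_++v_-\ne0$, either $\mu$ or $-\mu$ is a root.

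For a positively $1$-homogeneous operator, $T_s=T$. A finite ReLU network is Lipschitz and is eventually affine along each ray. The operators $T_s$ then converge pointwise and share a Lipschitz constant, so they converge locally uniformly.
\end{proof}

\section{Discussion and Conclusion}

Nonlinear operators satisfy polynomial inversion formulas that no matrix of the same size satisfies. For bi-Lipschitz operators on $\RR^n$, the arguments of the roots obey exactly one constraint, which is that $n$ of them add up to a multiple of $\pi$. The stronger conclusion of a real root in odd dimension holds for continuous homogeneous operators and for finite ReLU networks. It fails for analytic diffeomorphisms, and for operators that are homogeneous under a discrete group of scalars.

We have not classified the solvable polynomials themselves. Theorems~\ref{thm:cyclic} and~\ref{thm:moduli} show that such a classification must account for fixed points of periodic maps and for characteristic classes. Two concrete questions remain already for quadratics. The first is whether $x^2+rx+r^2$ has a continuous solution on $\RR^3$ for every positive $r\ne1$. Our construction gives one when $|\log r|>16\pi$, a threshold that we did not optimize. The second is whether a continuous but nowhere differentiable operator can violate the bound $n\ge N$ of Corollary~\ref{cor:quadratic} in an odd dimension.

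\appendix
\section{Additional Claims}

The following classical results are used above.
\begin{itemize}
\item[(A1)] \emph{Degree} \cite[Chapter~1]{Deimling}. A continuous injective map from a connected open subset of $\RR^n$ to $\RR^n$ has the same local degree, $1$ or $-1$, at every point. Local degrees multiply under composition. At a point of differentiability with a nonzero Jacobian determinant, the local degree is the sign of that determinant. The Brouwer degree on a ball, at a value not attained on its boundary, is unchanged by small uniform perturbations.

\item[(A2)] \emph{Kronecker's theorem} \cite[Chapter~III]{Cassels}. Let $\xi_j$ and $z_j$, $1\le j\le m$, have modulus $1$. Suppose that $\prod_jz_j^{b_j}=1$ for all integers $b_j$ that satisfy $\prod_j\xi_j^{b_j}=1$. Then there is a sequence of integers $k\to\infty$ along which $\xi_j^k\to z_j$ for all $j$.

\item[(A3)] \emph{Smith's theorem} \cite[Section~III.7]{Bredon}. Let $\ell$ be an odd prime, and let a finite $\ell$-group act continuously on $S^n$. Its fixed set has the mod~$\ell$ \v{C}ech cohomology of a $d$-sphere, where $-1\le d\le n$ and $n-d$ is even. The case $d=-1$ stands for the empty set.

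\item[(A4)] \emph{Periodic maps without fixed points} (Kister \cite{Kister}, building on Conner and Floyd \cite{CF}). If $N>1$ is not a prime power, then there is a smooth $g:\RR^8\to\RR^8$ with $g^N=I$ and no fixed point.

\item[(A5)] \emph{The Whitney product formula} \cite[Section~4]{MS}. If a direct sum of real line bundles $L_j$ is trivial, then $\prod_j(1+w_1(L_j))=1$ in mod~$2$ cohomology.
\end{itemize}

The next lemma is a standard consequence of Pringsheim's theorem \cite[Theorem~IV.6]{FS}. That theorem states that a power series with nonnegative coefficients and a finite radius of convergence $R>0$ is singular at the point $R$.

\begin{lemma}\label{lem:pringsheim}
Let $\Delta\subset\CC\setminus\{0\}$ be finite, and let $s_k=\sum_{\delta\in\Delta}P_\delta(k)\delta^k$, where the $P_\delta$ are complex polynomials. If $s_0>0$ and $s_k\ge0$ for all $k\ge0$, then $\Delta$ contains a positive number.
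\end{lemma}
\begin{proof}
The function $\sum_{k\ge0}s_kx^k$ is a linear combination of the functions $(1-\delta x)^{-j}$ with $\delta\in\Delta$ and $j\ge1$. It is nonzero and tends to zero at infinity, so it has a pole, and its radius of convergence $R$ is finite. By Pringsheim's theorem, $R$ is itself a pole. Thus $R=1/\delta$ for some $\delta\in\Delta$.
\end{proof}

\end{document}
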